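# Almost everywhere convergent inertial and shrinking projection methods for sums of three monotone operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the inclusion $0\in(A+B+C)x$ in $L^2(X,\mu)$, where $A$ is maximal monotone, $B$ is monotone and Lipschitz, $C$ is cocoercive, and a solution exists. We introduce a splitting method with a pointwise clipped inertial term. For sufficiently small step sizes with divergent sum, its iterates converge to a solution almost everywhere and in norm. For every $q>2$, their pointwise $q$-variation has $L^2$ norm at most a constant times the distance $R$ from the starting point to the solution set. No positivity, locality or compactness is assumed. A shrinking projection variant converges to a solution within $\delta R$ of the nearest one, at the cost of a factor $\log(1/\delta)$. These results are optimal among deterministic first-order methods for smooth convex problems in $L^2(0,1)$: the exponent $q=2$ is impossible, the logarithm is necessary, and every such method that always converges in norm to the nearest solution diverges almost everywhere on some problem.

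**Keywords:** Monotone operators, Shrinking projection methods, Inertial methods, Almost everywhere convergence, Maximal inequality.

**AMS Classification:** 47H05, 47J25, 47H25, 42C15, 90C25.

## 1 Introduction

Let $H$ be a real Hilbert space. This paper concerns the problem

$$\text{find } x\in H \text{ such that } 0\in(A+B+C)x, \tag{1.1}$$

where $A$ is maximal monotone, $B$ is monotone and Lipschitz, and $C$ is cocoercive. We denote its solution set by $\Omega$. The choice $A=\partial g$, $B=0$, $C=\nabla f$ gives the minimization of $f+g$, which includes the usual models of image restoration. Taking a normal cone for $A$ gives variational inequalities.

Tseng [22] treated the case $C=0$, and Davis and Yin [11] gave a scheme with two resolvents and one cocoercive operator. For (1.1), Briceño-Arias and Davis [9] introduced the forward-backward-half-forward step

$$y_n=J^A_{r_n}(x_n-r_nBx_n-r_nCx_n),\qquad z_n=y_n-r_n(By_n-Bx_n), \tag{1.2}$$

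with $x_{n+1}=z_n$. Such methods converge weakly, and norm convergence can fail [7, 12]. Hybrid projection methods [5, 20] and shrinking projection methods [21] force norm convergence to the nearest solution $P_\Omega x_0$. Yuying, Plubtieng and Inchan [24] combined both devices with (1.2) and an inertial term, and applied their approach to images.

For images, $H=L^2(X,\mu)$, and one observes the values $x_n(\omega)$. Norm convergence does not imply that these values settle, or even stay bounded, at any point $\omega$. We ask whether (1.1) can be solved with pointwise control of the iterates.

The closest results come from ergodic theory. The averages of a positive linear contraction of $L^2$ converge almost everywhere (Akcoglu [3]). Variation inequalities, which bound the oscillation at each point, hold for martingales (Lépingle [17]), for measure preserving maps (Bourgain [8]) and for positive contractions (Le Merdy and Xu [16]). The pointwise theorem fails for general linear contractions of $L^2$ (Burkholder [10]) and for nonlinear order preserving contractions (Krengel [15]). We know of no earlier method that converges almost everywhere for all problems (1.1), or for all nonexpansive maps of $L^2$ with a fixed point.

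Put $R=\operatorname{dist}(x_0,\Omega)$. We prove the following results. In the first two, $\Omega\ne\emptyset$ and the step sizes satisfy (3.5) below.

1. A pointwise modification of (1.2), with no additional operator evaluations, converges almost everywhere and in norm to a solution. For each $q>2$, the pointwise $q$-variation of the iterates has norm $O(R)$, with a constant independent of the operators and of the measure space (Theorem 3.4).
2. For $0<\delta\le1/2$, a shrinking projection version has a limit within $\delta R$ of $P_\Omega x_0$, and its bound is $O(R\log(1/\delta))$ (Theorem 4.1).
3. On smooth convex problems in $L^2(0,1)$, no convergent deterministic first-order method can improve the range of $q$ or the order $\log(1/\delta)$. If such a method always converges in measure to $P_\Omega x_0$, it diverges almost everywhere on some problem (Theorems 5.2 and 5.3).

Thus some solution can always be reached pointwise, but the nearest solution, which is the target of hybrid and shrinking projection methods, cannot.

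Several ingredients are borrowed. Our scalar estimate is a pathwise martingale inequality in the spirit of [1, 23], and it counts jumps at dyadic scales as in [8]. The clipped sums are the stop operators of hysteresis theory [14]; the related device of dry friction was used in optimization in [2]. The lower bounds combine a resisting oracle [19] with Menshov's divergent orthogonal series, which is the classical source of counterexamples to pointwise convergence in $L^2$.

## 2 Preliminaries

From now on $H=L^2(X,\mu)$ is the real $L^2$ space of an arbitrary measure space. We write $\|\cdot\|$ for its norm and $|x|$ for the pointwise absolute value. The resolvent of a maximal monotone operator $A$ is $J_r^A=(I+rA)^{-1}$. An operator $C$ is $c$-cocoercive if $\langle Cx-Cy,x-y\rangle\ge c\|Cx-Cy\|^2$ for all $x,y$.

**Lemma 2.1.** [6]

*(i) If $D\subset H$ is closed and convex and $u\in D$, then $\|u-P_Dx\|^2\le\|u-x\|^2-\|P_Dx-x\|^2$.*

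*(ii) The sum of a maximal monotone operator and a monotone Lipschitz operator on $H$ is maximal monotone.*

**Definition 2.2.** For $q\ge2$ and a finite or infinite real sequence $(a_n)$, let

$$V_q(a_n)=\sup_{n_0<n_1<\dots<n_J}\Big(\sum_{j=1}^J|a_{n_j}-a_{n_{j-1}}|^q\Big)^{1/q}.$$

For a sequence in $H$, we compute $V_q$ at each point of $X$.

The functional $V_q$ is a seminorm, and $\sup_n|a_n-a_0|\le V_q\le V_2$. A sequence with finite $V_q$ converges. If the index set is cut into consecutive intervals sharing their endpoints, then $V_q$ is at most the sum of the variations on these intervals.

The next lemma is a form of the Rademacher–Menshov inequality.

**Lemma 2.3.** *Let $M\ge1$, $a_0,\dots,a_M\in H$, and $\|a_j-a_i\|^2\le t_j-t_i$ for $i<j$. Then*

$$\|V_2(a_0,\dots,a_M)\|\le\sqrt2\,(1+\log_2M)\sqrt{t_M-t_0}.$$

*Proof.* Each interval $[i,j]$ with integer endpoints is a union of nonoverlapping dyadic intervals, at most two of each length. By Minkowski's inequality,

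$$V_2\le\sqrt2\sum_{0\le l\le\log_2M}\Big(\sum_{h:\,(h+1)2^l\le M}|a_{(h+1)2^l}-a_{h2^l}|^2\Big)^{1/2}.$$

Each term of the outer sum has norm at most $\sqrt{t_M-t_0}$. □

**Lemma 2.4.** (Menshov; see [13, Chapter 8])

*(i) There are an orthonormal sequence $(\phi_k)$ in $L^2(0,1)$ and $(\beta_k)\in\ell^2$ such that $\sum\beta_k\phi_k$ diverges almost everywhere.*

*(ii) There is $c_0>0$ such that, for every $N$, some orthonormal $\phi_1,\dots,\phi_N\in L^2(0,1)$ satisfy*

$$\big\|\max_{k\le N}|\phi_1+\dots+\phi_k|\big\|\ge c_0\sqrt N\log N.$$

**Lemma 2.5.** [18] *If $W_k$ are the partial sums of independent symmetric signs, then $V_2(W_0,\dots,W_N)^2/(2N\log\log N)\to1$ almost surely. In particular, by Fatou's lemma, $N^{-1/2}\|V_2(W_0,\dots,W_N)\|\to\infty$.*

## 3 The clipped inertial method

In this section we define the inertial step, prove a pointwise inequality for it, and apply it to (1.1) under the following conditions.

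(A1) $A:H\to2^H$ is maximal monotone.

(A2) $B:H\to H$ is monotone and $L$-Lipschitz, with $L>0$.

(A3) $C:H\to H$ is $c$-cocoercive, with $c>0$.

(A4) $\Omega=(A+B+C)^{-1}(0)\ne\emptyset$.

Fix $\alpha\in(0,1)$. Put $\theta_k=1/((k+1)(k+2))$ for $k\ge0$, so that $\theta_0=1/2$ and $\sum_k\theta_k=1$. Let $\operatorname{clip}(t,\rho)=\max\{-\rho,\min\{t,\rho\}\}$.

**The clipped inertial step.** Start from $x_0\in H$ and $s_0=\sigma_0=m_0^k=0$ for all $k\ge0$. Given $z_n\in H$, put $d_n=z_n-x_n$ and $s_{n+1}=s_n+d_n$. Apply the following rule at each point of $X$ separately.

(a) If $|m_n^0+d_n|>\sigma_n$, set $\sigma_{n+1}=2|m_n^0+d_n|$ and $m_{n+1}^k=0$ for all $k$.

(b) Otherwise set $\sigma_{n+1}=\sigma_n$ and

$$m_{n+1}^k=\begin{cases}\operatorname{clip}(m_n^k+d_n,\,2^{-k}\sigma_n)&\text{if }4^k\le n+1,\\ 0&\text{if }4^k>n+1.\end{cases}$$

Then define

$$x_{n+1}=x_0+(1-\alpha)s_{n+1}+\alpha\sum_{k\ge0}\theta_km_{n+1}^k. \tag{3.1}$$

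All these functions belong to $H$, because $|m_n^k|\le\sigma_n\le2\sum_{j<n}|d_j|$. At step $n$, only $O(\log n)$ of the momenta $m^k$ are nonzero. The value $\alpha=0$ would give the unmodified iteration $x_{n+1}=z_n$.

We first study the step at a single point of $X$.

**Lemma 3.1.** *Let the real numbers $x_n$ be generated by (3.1) from arbitrary real numbers $z_n$. For every $N$ there is $G\ge0$ such that, for all $u\in\mathbb R$,*

$$\alpha G\le\frac{(x_0-u)^2}{1-\alpha}+\sum_{n<N}\big((z_n-u)^2-(x_n-u)^2\big), \tag{3.2}$$

*and, for all $q>2$,*

$$\max_{n\le N}|x_n-x_0|^2\le32G,\qquad \max\{V_q(x_0,\dots,x_N),V_q(s_0,\dots,s_N)\}\le c_q\sqrt G. \tag{3.3}$$

*The constant $c_q$ depends only on $q$.*

*Proof.* By translation we may assume $x_0=0$. Define

$$\gamma_n^k=(m_n^k+d_n)^2-(m_{n+1}^k)^2\ge0,\qquad G=\sum_k\theta_k\sum_{n<N}\gamma_n^k.$$

*Step 1: the energy inequality.* By (3.1) and $\sum\theta_k=1$,

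$$2x_nd_n+d_n^2=(1-\alpha)(s_{n+1}^2-s_n^2)+\alpha\sum_k\theta_k\big(\gamma_n^k+(m_{n+1}^k)^2-(m_n^k)^2\big).$$

Also $(z_n-u)^2-(x_n-u)^2=2x_nd_n+d_n^2-2ud_n$. Hence the sum in (3.2) is at least

$$(1-\alpha)s_N^2-2us_N+\alpha G\ge\alpha G-\frac{u^2}{1-\alpha}.$$

*Step 2: the maximum.* At a step of type (a), we have $\sigma_{n+1}>2\sigma_n$ and $\gamma_n^0=\sigma_{n+1}^2/4$. Since $\theta_0=1/2$, it follows that $\sigma_N^2\le8G$.

At a step of type (b), we have $m_{n+1}^0=m_n^0+d_n$. Therefore $s_n-m_n^0$ is the sum of the numbers $m_j^0+d_j$ over the steps $j<n$ of type (a). Their absolute values are $\sigma_{j+1}/2$, and these add up to at most $\sigma_n$. Thus

$$|s_n|\le2\sigma_n,\qquad |x_n|\le2\sigma_n,$$

which gives the first part of (3.3).

*Step 3: the variation of $s$ on an epoch.* An *epoch* is a maximal interval $I\subset\{0,\dots,N\}$ on which $\sigma_n$ has a constant value $\sigma$. All steps inside $I$ have type (b). If $\sigma=0$, then $s$ and $x$ are constant on $I$.

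Let $\sigma>0$, and consider the increments $s_j-s_i$ along an increasing sequence of indices in $I$. Each equals $m_j^0-m_i^0$, so its absolute value is at most $2\sigma$. Fix $k$, put $\rho=2^{-k}\sigma$, and let $N_k$ be the number of increments with absolute value above $4\rho$.

At most $4^k$ increments start at an index $i<4^k-1$. On each of the others, the amounts $\xi_n=m_n^k+d_n-m_{n+1}^k$ removed by clipping satisfy

$$\gamma_n^k\ge2\rho|\xi_n|,\qquad s_j-s_i=m_j^k-m_i^k+\sum_{i\le n<j}\xi_n.$$

Since $|m^k|\le\rho$ on $I$, the inequality $|s_j-s_i|>4\rho$ forces $\sum_{i\le n<j}\gamma_n^k\ge4\rho^2$. Using $\sigma^2\le8G\le4G/\theta_k$, we obtain

$$N_k\le4^k+\frac{G}{4\theta_k\rho^2}\le\frac{5\cdot4^kG}{\theta_k\sigma^2}.$$

Every nonzero increment has absolute value in $(2^{2-k}\sigma,2^{3-k}\sigma]$ for some $k\ge2$. Consequently,

$$V_q(s;I)^q\le b_q\,\sigma^{q-2}G,\qquad b_q=5\cdot8^q\sum_{k\ge2}\frac{2^{-(q-2)k}}{\theta_k}<\infty. \tag{3.4}$$

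*Step 4: the variation of $x$ on an epoch.* We claim that $V_q(m^k;I)\le V_q(s;I)$. Take $i<j$ in $I$ with $m_j^k>m_i^k$; the opposite case is symmetric. Since $m_n^k=0$ for $n<4^k$, we may increase $i$ and assume $i\ge4^k-1$.

Let $l$ be the last index in $(i,j]$ with $m_l^k=-\rho$, or let $l=i$ if there is none. Then $m_l^k\le m_i^k$, and $m_{n+1}^k\le m_n^k+d_n$ for $l\le n<j$. Hence $m_j^k-m_i^k\le s_j-s_l$. Nonoverlapping intervals $[i,j]$ give nonoverlapping intervals $[l,j]$, so the claim follows. By (3.1), we get $V_q(x;I)\le V_q(s;I)$.

*Step 5: summing over epochs.* The values of $\sigma$ more than double from one epoch to the next, and they are at most $\sqrt{8G}$. By Step 2, the jump of $s$ or $x$ on entering an epoch with value $\sigma$ is at most $3\sigma$. Adding these jumps and the bounds (3.4), we see that both variations in (3.3) are at most

$$6\sqrt{8G}+\frac{(b_qG)^{1/q}(8G)^{1/2-1/q}}{1-2^{-(1-2/q)}}=:c_q\sqrt G.\qquad\square$$

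The sum in (3.2) may have either sign at a given point. After integration, however, it becomes the quantity that splitting methods control.

**Theorem 3.2.** *Let $(x_n)$ be generated by (3.1) from an arbitrary sequence $(z_n)$ in $H$. For $u\in H$, put*

$$E_N(u)=\frac{\|x_0-u\|^2}{1-\alpha}+\sum_{n<N}\big(\|z_n-u\|^2-\|x_n-u\|^2\big).$$

*Then $E_N(u)\ge0$ and, for every $q>2$,*

$$\big\|\max_{n\le N}|x_n-x_0|\big\|^2\le\frac{32E_N(u)}{\alpha},\qquad \|V_q(x_0,\dots,x_N)\|^2\le\frac{c_q^2E_N(u)}{\alpha}.$$

*If $\sup_NE_N(u)<\infty$ for some $u$, then $(x_n)$ and $(z_n)$ converge to the same limit almost everywhere and in norm.*

*Proof.* Apply Lemma 3.1 at each point and integrate. The estimate for $V_q$ also holds for $(s_n)$.

If $E_N(u)$ is bounded, monotone convergence shows that $V_3(x_n)$ and $V_3(s_n)$ belong to $L^2$. Hence both sequences converge almost everywhere, and in norm by dominated convergence. Finally, $z_n=x_n+s_{n+1}-s_n$. □

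We now take $z_n$ from (1.2).

**Algorithm 3.1: Clipped inertial algorithm.**

*Initialization:* Choose $x_0\in H$, $\alpha\in(0,1)$, and step sizes with

$$0<r_n\le\min\Big\{c,\frac1{2L}\Big\},\qquad\sum_nr_n=\infty. \tag{3.5}$$

*Iterative step:* Compute $y_n$ and $z_n$ by (1.2), and then $x_{n+1}$ by (3.1).

Put $\kappa_n=1-r_n/(2c)-L^2r_n^2$, so that $\kappa_n\ge1/4$. For $v^*=0$, the next estimate is the one used in [9] and [24, Lemma 3.1].

**Lemma 3.3.** *Assume (A1)–(A3). If $v^*\in(A+B+C)v$, then the points in (1.2) satisfy*

$$\|z_n-v\|^2\le\|x_n-v\|^2-\kappa_n\|x_n-y_n\|^2-2r_n\langle v^*,y_n-v\rangle.$$

*Proof.* We omit the index $n$. There is $a\in Ay$ with $x-z=r(a+By+Cx)$. Since $A+B$ is monotone and $C$ is cocoercive,

$$\begin{aligned}\langle a+By+Cx-v^*,y-v\rangle&\ge\langle Cx-Cv,y-v\rangle\\&\ge c\|Cx-Cv\|^2-\|Cx-Cv\|\,\|x-y\|\ge-\frac{\|x-y\|^2}{4c}.\end{aligned}$$

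Insert this and $\|z-y\|\le rL\|x-y\|$ into the identity

$$\|z-v\|^2-\|x-v\|^2=\|z-y\|^2-\|x-y\|^2-2\langle x-z,y-v\rangle.\qquad\square$$

**Theorem 3.4.** *Assume (A1)–(A4), and let $R=\operatorname{dist}(x_0,\Omega)$. The sequences $(x_n)$ and $(y_n)$ of Algorithm 3.1 converge almost everywhere and in norm to a point $x^*\in\Omega$. For every $q>2$,*

$$\big\|\sup_n|x_n-x_0|\big\|\le\frac{\sqrt{32}\,R}{\sqrt{\alpha(1-\alpha)}},\qquad\|V_q(x_n)\|\le\frac{c_qR}{\sqrt{\alpha(1-\alpha)}}. \tag{3.6}$$

*Moreover,*

$$\sum_n\kappa_n\|x_n-y_n\|^2\le\frac{R^2}{1-\alpha}. \tag{3.7}$$

*Proof.* The operator $A+B+C$ is maximal monotone by Lemma 2.1, so $\Omega$ is closed and convex. Let $u=P_\Omega x_0$. Theorem 3.2 and Lemma 3.3 give

$$0\le E_N(u)\le\frac{R^2}{1-\alpha}-\sum_{n<N}\kappa_n\|x_n-y_n\|^2.$$

This proves (3.7). By Theorem 3.2, it also proves (3.6) and the convergence of $(x_n)$ to some $x^*$. By (3.7), the function $\sum_n|x_n-y_n|^2$ is integrable. Thus $y_n\to x^*$ almost everywhere and in norm.

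Now let $v^*\in(A+B+C)v$. From $E_N(v)\ge0$ and Lemma 3.3,

$$2\sum_{n<N}r_n\langle v^*,y_n-v\rangle\le\frac{\|x_0-v\|^2}{1-\alpha}.$$

Divide by $\sum_{n<N}r_n$ and let $N\to\infty$. We obtain $\langle v^*,x^*-v\rangle\le0$. Maximality now gives $x^*\in\Omega$. □

The unmodified method satisfies (3.7) with $R^2$ on the right, so its residual estimate is preserved up to the factor $1/(1-\alpha)$.

**Corollary 3.5.** *Let $T:H\to H$ be nonexpansive with a fixed point, and take $z_n=Tx_n$ in (3.1). Then $(x_n)$ converges almost everywhere and in norm to a fixed point of $T$, and (3.6) holds with $R=\operatorname{dist}(x_0,\operatorname{Fix}T)$.*

*Proof.* For $u\in\operatorname{Fix}T$, we have $E_N(u)\le\|x_0-u\|^2/(1-\alpha)$. By Theorem 3.2, $x_n$ and $Tx_n$ have the same limit, which is fixed because $T$ is continuous. □

**Remark 3.6.** Condition (3.5) allows constant steps, and also vanishing steps such as $r_n=1/(100n+1)$, the choice in the experiments of [24], once they are small enough. The theorems of [24] allow summable steps as well, but these must be excluded. For $H=\mathbb R$, $A=B=0$, $C=I$, $x_0=x_1=1$ and no inertia, both algorithms there satisfy $x_{n+1}\ge(1-r_n)x_n$. With summable steps they therefore do not approach the solution $0$.

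## 4 The inertial shrinking projection method

The limit in Theorem 3.4 need not be $P_\Omega x_0$. In this section we use the shrinking sets of [24] to bring it close to that point. The projections serve only as occasional restart points.

**Algorithm 4.1: Clipped inertial shrinking projection algorithm.**

*Initialization:* Choose $x_0\in H$, $\delta\in(0,1/2]$, and step sizes satisfying (3.5). Put $\alpha=1/2$, $\varepsilon=(\delta/6)^4$, $C_0=H$ and $a_0=p_0=x_0$. Start phase $0$ with center $a_0$.

*Iterative step:* In phase $j$, compute $y_n,z_n$ by (1.2), and set

$$\begin{cases}C_{n+1}=\{z\in C_n:\|z_n-z\|^2\le\|x_n-z\|^2-\kappa_n\|x_n-y_n\|^2\},\\ p_{n+1}=P_{C_{n+1}}x_0.\end{cases}$$

If $\|p_{n+1}-x_0\|^2>(1+\varepsilon)\|a_j-x_0\|^2$, start phase $j+1$ with $x_{n+1}=a_{j+1}=p_{n+1}$. Otherwise compute $x_{n+1}$ by the clipped inertial step.

In each phase, the clipped step starts afresh with $a_j$ in place of $x_0$, and with its auxiliary functions and step counter set to zero.

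**Theorem 4.1.** *Assume (A1)–(A4). The sequence $(x_n)$ of Algorithm 4.1 converges almost everywhere and in norm to a point $x^*\in\Omega$ with*

$$\|x^*-P_\Omega x_0\|\le\delta R.$$

*For every $q>2$,*

$$\big\|\sup_n|x_n-x_0|\big\|\le\|V_q(x_n)\|\le\big(9c_q+39+12\log_2(1/\delta)\big)R.$$

*Proof.* The sets $C_n$ are closed, convex and nested, and they contain $\Omega$ by Lemma 3.3. Put $t_j=\|a_j-x_0\|^2$. Then $t_j\le R^2$ and $t_{j+1}>(1+\varepsilon)t_j$. Hence there is a last phase $J$, and

$$\sum_j\varepsilon t_j\le(1+\varepsilon)R^2\le2R^2. \tag{4.1}$$

The last phase is Algorithm 3.1 started at $a_J$. By Theorem 3.4, $(x_n)$ converges almost everywhere and in norm to some $x^*\in\Omega$.

Let $N$ be an index in phase $j$. Since $p_N\in C_N$, we have $\|z_n-p_N\|\le\|x_n-p_N\|$ for all $n<N$. By Lemma 2.1(i) and the restart rule,

$$\|p_N-a_j\|^2\le\|p_N-x_0\|^2-t_j\le\varepsilon t_j.$$

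Apply Theorem 3.2 to this phase with $u=p_N$, and let $N$ run through the phase. Writing $Y_j$ for the $q$-variation of $(x_n)$ on phase $j$, we get

$$\|Y_j\|\le2c_q\sqrt{\varepsilon t_j},\qquad\|x^*-a_J\|\le12\sqrt\varepsilon\,R. \tag{4.2}$$

Thus $\|x^*-x_0\|\le(1+\delta^2/3)R$. Lemma 2.1(i) gives

$$\|x^*-P_\Omega x_0\|^2\le\big((1+\delta^2/3)^2-1\big)R^2\le\delta^2R^2.$$

To estimate the variation, write $x_n=a_j+h_n$ in phase $j$. The sequence $(h_n)$ vanishes at the start of each phase. So an increment of $h$ from phase $i$ to a later phase $j$ has absolute value at most $Y_i+Y_j$. Along an increasing sequence of indices, each phase occurs at most once in each of these two roles. Adding the increments inside the phases, we obtain $V_q(h_n)\le3(\sum_jY_j^2)^{1/2}$. By (4.1) and (4.2), $\|V_q(h_n)\|\le9c_qR$.

For the centers, Lemma 2.1(i) gives $\|a_j-a_i\|^2\le t_j-t_i$ whenever $i<j$. Group the indices $j\ge1$ according to

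$$4^{-l-1}R^2<t_j\le4^{-l}R^2,\qquad l\ge0.$$

Each group has at most $1+2/\log_2(1+\varepsilon)\le3/\varepsilon$ members. Apply Lemma 2.3 to each nonempty group together with the preceding index. This yields

$$\|V_2(a_0,\dots,a_J)\|\le\sqrt2\log_2(6/\varepsilon)\sum_{l\ge0}2^{-l}R\le\big(39+12\log_2(1/\delta)\big)R.$$

Since $V_q(x_n)\le V_q(h_n)+V_2(a_0,\dots,a_J)$, the proof is complete. □

## 5 Lower bounds

In this section we show that Theorems 3.4 and 4.1 are optimal. Let $H=L^2(0,1)$, $x_0=0$, $A=B=0$ and $C=\nabla f$. Here $f$ belongs to the class $\mathcal F$ of convex functions that have a $1$-Lipschitz gradient and a minimizer. Conditions (A1)–(A4) then hold with $c=1$ [6].

At step $n$, a *method* chooses a point $w_n$, receives $f(w_n)$ and $\nabla f(w_n)$, and outputs $x_{n+1}$. Both choices are arbitrary deterministic functions of the answers received so far. No continuity, linearity or bound on memory is required. Our algorithms, those of [24], and Halpern iterations of the gradient step are methods in this sense.

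For a continuous convex function $g$, let

$$\hat g(w)=\min_y\{g(y)+\tfrac12\|w-y\|^2\}.$$

This function is convex and has the same minimizers as $g$. Its gradient is $1$-Lipschitz and equals $w-y\in\partial g(y)$, where $y=\operatorname{prox}_gw$ [6]. Raising $g$ without changing $g(y)$ leaves $y$, $\hat g(w)$ and $\nabla\hat g(w)$ unchanged.

We build $f$ while the method runs. A *position* is a triple $(g,b,p)$ with $b\in\mathbb R$, $p\in H$, and the following properties:

- $g$ is a maximum of finitely many affine functions whose slopes have norm at most $1$;
- the answers given so far are those of $\hat g$;
- $g(p)<b$, and $g(y_i)\ge b$ for the points $y_i=\operatorname{prox}_gw_i$ of all answered queries.

These answers are also those of the envelope of $\max\{g,g(p)\}$, which belongs to $\mathcal F$. Put $U=\{x:g(x)<b\}$. We start from $(0,1,0)$, fix an infinite-dimensional subspace $Z\subset H$, and use three moves.

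**Slide.** Replace $p$ by $p+v$, where $v$ is orthogonal to all slopes of $g$.

**Cut.** Suppose $\langle\phi,p\rangle>\gamma$. Choose $b'\in(g(p),b)$, and replace $(g,b)$ by

$$\big(\max\{g,\ b'+\eta(\gamma-\langle\phi,\cdot\rangle)\},\ b'\big).$$

Here $\eta>0$ is so small that $\eta\|\phi\|\le1$ and the new affine function is at most $b$ at every $y_i$. The result is a position with $U\subset\{x:\langle\phi,x\rangle>\gamma\}$.

**Answer.** Let $w=w_n$ be the next query. Choose $b'\in(g(p),b)$ and $0<\eta\le1/(n+1)$ with $\eta^2<b'-g(p)$. Choose a unit vector $e\in Z$ orthogonal to $w$, $p$, all $y_i$ and all slopes of $g$. Put

$$g^+=\max\{g,\ b'+\eta\langle e,\cdot\rangle\},\qquad b^+=b'-\eta^2,\qquad p^+=p-2\eta e,$$

and answer the query with $\widehat{g^+}$.

This is again a position. The values at the $y_i$ are unchanged, and

$$g^+(p^+)=\max\{g(p),b'-2\eta^2\}<b^+.$$

For $y=\operatorname{prox}_{g^+}w$, the vector $w-y$ is a convex combination of slopes of $g^+$. Hence $\langle e,y\rangle\ge-\eta$, and so $g^+(y)\ge b^+$.

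**Lemma 5.1.** *Suppose that a sequence of moves contains infinitely many answers, and that its points $p$ converge in norm to $p_\infty$. Then some $f\in\mathcal F$ gives all these answers and satisfies $p_\infty\in\Omega\subset U$ for every position reached.*

*Proof.* Let $(g_i,b_i,p_i)$ be the successive positions. The $g_i$ increase, are $1$-Lipschitz, and satisfy $0\le g_i(p_i)<b_i\le1$. Thus $g_\infty=\sup_i g_i$ is finite, convex and $1$-Lipschitz. The $b_i$ decrease to a limit $b_\infty$, and $b_\infty<b_i$ because each answer lowers $b$ strictly.

The affine function added by an answer gives $g_\infty(x)\ge b_\infty-\eta\|x\|$. Since $\eta\to0$ along the answers, $g_\infty\ge b_\infty$. For $j\le i$ we have $g_j(p_i)<b_i$, and hence $g_\infty(p_\infty)\le b_\infty$.

So the set of minimizers of $g_\infty$ is $\{g_\infty\le b_\infty\}$. It contains $p_\infty$ and lies in every $U$. Later moves do not change the values at the proximal points of answered queries. Therefore $f=\widehat{g_\infty}$ has the required properties. □

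Given a position and $\tau>0$, consider a continuation by answers alone, with $\sum2\eta\le\tau$. Lemma 5.1 provides a *trial problem* in $\mathcal F$. Its solution set lies in $U$ and contains a point within $\tau$ of $p$.

To *wait with tolerance $\tau$* means to follow this continuation for a finite positive number of steps. We stop when the output has a property that the assumed convergence on the trial problem guarantees. Waiting moves $p$ by a vector in $Z$ of norm at most $\tau$.

**Theorem 5.2.** *The following statements hold for every method.*

*(i) If $x_n\to P_\Omega x_0$ in measure for every $f\in\mathcal F$, then there is $f\in\mathcal F$ for which $(x_n)$ diverges almost everywhere.*

*(ii) Let $0<\delta\le1/2$. If $\limsup_n\|x_n-P_\Omega x_0\|\le\delta R$ for every $f\in\mathcal F$, then there is $f\in\mathcal F$ with $R>0$ and*

$$\big\|\sup_n|x_n-x_0|\big\|\ge\frac{c_0}{20}\log(1/\delta)\,R.$$

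*Proof.* For (i), take $\phi_k,\beta_k$ from Lemma 2.4(i), and put $\delta_k=2^{-k}$. For (ii), take $N=\lfloor\delta^{-2}\rfloor$ and the system of Lemma 2.4(ii), and put $\beta_k=N^{-1/2}$ and $\delta_k=\delta/N$.

In both cases, replace $\phi_k(t)$ by $\phi_k(2t\bmod1)$. This preserves the properties in Lemma 2.4 and makes $Z=\{\phi_k\}^\perp$ infinite-dimensional. Let $S_k=\sum_{i\le k}\beta_i\phi_i$.

At stage $k$, slide by $\beta_k\phi_k$ and call the new point $p_k$. This is allowed because all earlier slopes lie in $Z+\operatorname{span}\{\phi_i:i<k\}$. Cut with the half-space

$$\{x:\langle p_k,x\rangle>\|p_k\|^2-\tau_k\},$$

and wait with tolerance $\tau_k$. The solution $u_k$ of least norm of the trial problem lies in this half-space and has $\|u_k\|\le\|p_k\|+\tau_k$. Hence

$$\|u_k-p_k\|^2\le(\|p_k\|+\tau_k)^2-\|p_k\|^2+2\tau_k.$$

Choose $\tau_k\le\delta_k$ so small that the right side is at most $\delta_k^2$. Then $p_1=S_1$ and

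$$\|u_k-p_k\|\le\delta_k,\qquad\|(p_{k+1}-S_{k+1})-(p_k-S_k)\|\le\delta_k. \tag{5.1}$$

(i) Wait until a time $n_k$ at which the set $\{|x_{n_k}-u_k|>2^{-k}\}$ has measure less than $2^{-k}$. The points $p$ converge in norm, so Lemma 5.1 gives a single $f\in\mathcal F$ for the whole run.

By the Borel–Cantelli lemma, $x_{n_k}-u_k\to0$ almost everywhere. By (5.1) and $\sum\delta_k<\infty$, both $u_k-p_k$ and $p_k-S_k$ converge almost everywhere. So $x_{n_k}-S_k$ converges almost everywhere, whereas $S_k$ diverges almost everywhere.

(ii) By (5.1), $\|u_k-S_k\|\le\delta$, and so $\|u_k\|\le3/2$. We can therefore wait until $\|x_{n_k}-u_k\|\le2\delta$. Take for $f$ the trial problem of stage $N$. Then $R=\|u_N\|\in[1/2,3/2]$, and

$$\big\|\max_{k\le N}|x_{n_k}-S_k|\big\|\le3\delta\sqrt N\le3.$$

Put $M=\|\sup_n|x_n|\|$. Lemma 2.4(ii) gives $M+3\ge c_0\log N\ge c_0\log(1/\delta)$. We also have $M\ge(1-\delta)R\ge1/4$, so $13M\ge M+3$. The assertion follows from $R\le3/2$. □

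Norm convergence and almost everywhere convergence on $(0,1)$ both imply convergence in measure. Part (i) therefore applies to every deterministic gradient-based hybrid or shrinking projection method whose strong convergence theorem holds on $\mathcal F$. It also shows that no method converges almost everywhere to $P_\Omega x_0$ for all $f\in\mathcal F$.

**Theorem 5.3.** *Suppose that a method converges weakly to a minimizer for every $f\in\mathcal F$. Then for every $M>0$ there is $f\in\mathcal F$ with $\|V_2(x_n)\|>MR$.*

*Proof.* Let $Z$ be the orthogonal complement of the Rademacher functions. Fix $N$ and $\tau\in(0,1)$. We choose Rademacher functions $\chi_1,\dots,\chi_N$ of increasing orders, and write

$$\chi_I=\prod_{i\in I}\chi_i,\qquad S_k=N^{-1/2}\sum_{i\le k}\chi_i.$$

At stage $k$, the outputs $x_{n_1},\dots,x_{n_{k-1}}$ have been fixed. Their Walsh coefficients tend to zero. Choose $\chi_k$ of so high an order that each of these outputs has coefficients of absolute value at most $\tau$ on all Walsh functions containing a factor of that order or higher.

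Slide by $N^{-1/2}\chi_k$ and call the new point $p_k$. Make finitely many cuts to ensure

$$U\subset\{x:|\langle\chi_I,x-p_k\rangle|<\tau\text{ for all }I\subset\{1,\dots,k\}\}.$$

The slide is allowed because every earlier slope lies in $Z$ or is a multiple of some $\chi_I$ with $I\subset\{1,\dots,k-1\}$. Wait with tolerance $\tau/N$ until $x_{n_k}$ satisfies the displayed inequalities. This happens because the weak limit for the trial problem lies in $U$.

Take for $f$ the trial problem of stage $N$. Then $R\le1+\tau\le2$ and $\|p_k-S_k\|\le\tau$. For $I\subset\{1,\dots,k\}$, the cuts give

$$|\langle\chi_I,x_{n_k}-S_k\rangle|\le2\tau.$$

For the other subsets $I$ of $\{1,\dots,N\}$, the same bound follows from the choice of the later functions.

Let $\mathbb E$ be the conditional expectation given $\chi_1,\dots,\chi_N$, and put $n_0=0$. We have shown that $|\mathbb Ex_{n_k}-S_k|\le2^{N+1}\tau$. Since $V_2$ is convex, Jensen's inequality gives

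$$\|V_2(x_n)\|\ge\|V_2(\mathbb Ex_{n_0},\dots,\mathbb Ex_{n_N})\|\ge\|V_2(S_0,\dots,S_N)\|-N2^{N+2}\tau.$$

By Lemma 2.5, the right side exceeds $2M$ if we first choose $N$ large and then $\tau$ small. □

## 6 Application to image restoration

Let $K$ be a bounded blurring operator on $H$, let $b$ be the observed image, and let $\lambda>0$. The restoration problem

$$\min_x\ \tfrac12\|Kx-b\|^2+\lambda\|x\|_{L^1} \tag{6.1}$$

is the case $A=\partial(\lambda\|\cdot\|_{L^1})$, $B=0$, $C=K^*(K\cdot-b)$ of (1.1). Suppose that it has a solution. Each step of Algorithm 3.1 then consists of one application of $K$, one of $K^*$, and pixelwise operations.

By (3.6) and Chebyshev's inequality, the set of pixels whose values change by at least $t$ on each of $J$ nonoverlapping time intervals has measure at most

$$\frac{c_q^2R^2}{\alpha(1-\alpha)\,t^2J^{2/q}}.$$

The constant does not depend on the blur or on the resolution.

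Pointwise convergence is also compatible with acceleration. Let $F=f+g$, where $f$ is convex with an $\ell$-Lipschitz gradient and $g$ is proper, convex and lower semicontinuous. We insert the clipped step into a proximal form of the accelerated scheme of Auslender and Teboulle [4]. Put $\tau_n=(n+1)/(2\ell)$, $T_n=n(n+1)/(4\ell)$ and $v_0=x_0$, and compute

$$\begin{cases}w_n=(T_nv_n+\tau_nx_n)/T_{n+1},\\ z_n=\operatorname{prox}_{\tau_ng}(x_n-\tau_n\nabla f(w_n)),\\ v_{n+1}=(T_nv_n+\tau_nz_n)/T_{n+1},\\ x_{n+1}\text{ by (3.1)}.\end{cases} \tag{6.2}$$

**Theorem 6.1.** *Suppose that $F$ has a minimizer, and let $R=\operatorname{dist}(x_0,\operatorname{argmin}F)$. Then $(v_n)$ converges almost everywhere and in norm to a minimizer, and*

$$F(v_n)-\min F\le\frac{2\ell R^2}{(1-\alpha)\,n(n+1)},\qquad n\ge1.$$

*Proof.* Let $u$ be the minimizer nearest to $x_0$. We have $T_{n+1}=T_n+\tau_n$, $\ell\tau_n^2\le T_{n+1}$ and $v_{n+1}-w_n=\tau_n(z_n-x_n)/T_{n+1}$. The descent lemma, convexity and the definition of $z_n$ give

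$$\begin{aligned}T_{n+1}F(v_{n+1})&\le T_nF(v_n)+\tau_n\big(f(w_n)+\langle\nabla f(w_n),z_n-w_n\rangle+g(z_n)\big)+\tfrac12\|z_n-x_n\|^2\\&\le T_nF(v_n)+\tau_nF(u)+\tfrac12\|x_n-u\|^2-\tfrac12\|z_n-u\|^2,\end{aligned}$$

where $T_0F(v_0)$ means $0$. Summing and using Theorem 3.2, we obtain

$$0\le E_N(u)\le\frac{R^2}{1-\alpha}-2T_N\big(F(v_N)-F(u)\big).$$

This proves the rate and shows that $E_N(u)$ is bounded. By Theorem 3.2, $(z_n)$ converges almost everywhere and in norm. So do its weighted means $v_n=T_n^{-1}\sum_{j<n}\tau_jz_j$. Their limit is a minimizer by lower semicontinuity. □
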